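# Anytime-Competitive Control of a Fixed Unknown Plant: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime competitiveness limits how far a learner's cumulative cost may exceed that of a policy prior, at every round and under every disturbance sequence. The existing method for unknown dynamics uses an allowance that grows linearly in time, and its regret bound has a linear term. We ask how small the allowance can be when the unknown plant stays fixed while the disturbances remain arbitrary. For fully actuated plants $x_{h+1}=F\phi(x_h)+Bu_h+w_h$ in $\mathbb R^n$, the answer is $\frac12\kappa\sigma^2r(n-r)\log h$. Here $r=\operatorname{rank}F$ counts the directions in which the prior errs, $\sigma^2$ is the variance of the Gaussian noise under which regret is measured, and $\kappa$ is the curvature of the expected cost. Above this threshold, one algorithm keeps the worst-case guarantee and has logarithmic regret. Below it, for almost every $B$, no anytime-competitive policy has sublinear regret.

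## 1 Introduction

An operator who replaces a trusted controller by a learning algorithm wants a limit on how much worse things can get. Yang, Li, Li, Wierman and Ren [1] formalize this as anytime competitiveness. The cumulative cost must satisfy $J_h\le(1+\lambda)J_h^\dagger+hb$ on every path, where $J_h^\dagger$ is the cost that the policy prior would have incurred on the same path. Because the dynamics are unknown, $J_h^\dagger$ is never observed. Their algorithm therefore stays near the prior's actions, and its regret bound contains a term linear in time.

In that model, a different transition function may act in each round. Much physical uncertainty is more persistent than this. A battery's efficiency or a chiller's gain is unknown but stays the same, while the load is unpredictable. This suggests a question: *if the plant is unknown but fixed, how small can the allowance $hb$ be made without giving up learning?*

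Identifying the plant does not settle the question. With arbitrary disturbances, every plant explains every history, so no candidate is ever excluded. The agent must remain competitive under all explanations of its data, including the statistically implausible ones.

**Contributions.** First, we give an Anytime-Competitive Auditing (`ACA`) algorithm for Lipschitz plants with a contracting prior. It eventually runs any ML policy with sufficiently low average cost without modification, however far its actions are from the prior's. Second, for fully actuated plants with known features, we obtain $O(\log H)$ regret under the allowance $\alpha\log h$ whenever
$$\alpha>\alpha^*:=\tfrac12\kappa\sigma^2\,r(n-r).$$
Third, we prove that $\alpha^*$ is exact. The obstruction applies even to a learner that actually beats the prior by a linear margin. Table 1 summarizes the comparison.

| Method | Dynamics | Allowed excess on every path | Loss against an unconstrained policy |
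|---|---|---|---|
| `LAOC` [2] | revealed, may vary | $\lambda J_h^\dagger$ | bound linear in $H$ |
| `ACRL` [1] | unknown, may vary | $\lambda J_h^\dagger+hb$ | bound linear in $H$ |
| `ACA` (Theorem 5.2) | unknown, fixed | $\alpha\log h$, $\alpha>\alpha^*$ | $O(\log H)$ |
| Any policy (Theorem 5.3) | unknown, fixed | $\alpha\log h$, $\alpha<\alpha^*$ | not $o(H)$ |

*Table 1: Pathwise guarantees against a policy prior.*

## 2 Related Work

**Constraints against a baseline.** The closest work is [1], from which we take the constraint and the idea of reserving enough budget to return to the prior. The follow-up [2] reveals the dynamics online, so the prior can be simulated. Conservative exploration [3, 4] constrains expected performance under the true model, with high probability. Anytime-constrained RL [5] is pathwise, but its budget is known. Robust baseline regret [6] compares with a baseline under the worst model in a set, and our audit is a pathwise version of that idea. Scoring each model through the disturbances it implies is also familiar from minimax adaptive control [7].

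**Online learning and control.** Constant regret to a fixed expert is compatible with learning under full information [8]. Under bandit feedback this fails for a deterministic baseline [9], and holds in expectation for a baseline with full support [10]. For known linear dynamics and quadratic costs, polylogarithmic regret is possible under adversarial disturbances [11]. For unknown dynamics, nonstochastic control [12] gives polynomial regret with high probability over the exploration. We require a logarithmic excess on every path with unknown dynamics.

**Self-tuning regulation.** Our learner is a variant of the self-tuning regulator [13], whose logarithmic regret laws are classical [14, 15]. The feature model is similar to that of [16], and the lower bound uses Rissanen's idea that each unknown parameter costs $\frac12\log h$ [17]. Our contribution is to determine which of these parameters must be paid for out of the allowance.

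## 3 Problem Formulation

### 3.1 Anytime Competitiveness with a Fixed Plant

We consider one long episode with states $x_h\in\mathbb R^n$. The agent chooses the deviation $u_h=a_h-\pi^\dagger(x_h)$ from the prior, subject to $\|u_h\|\le U$. The state evolves as
$$x_{h+1}=f(x_h,u_h)+w_h,$$
where $f$ is an unknown member of a known class $\mathcal F$ and $w_h$ is unobserved. Let $J_h=\sum_{t\le h}c(x_{t+1})$. Let $J_h^\dagger$ be the same sum for $u\equiv0$, with the same $f$, $x_1$ and disturbances.

**Definition 3.1.** Let $\lambda\ge0$, and let the *allowance* $s_h\ge0$ be nondecreasing. A policy is *$(\lambda,s)$-anytime competitive* if
$$J_h\le(1+\lambda)J_h^\dagger+s_h$$
for every $h$, every $f\in\mathcal F$, every disturbance sequence in $\mathbb R^n$, and every outcome of its own randomization.

The allowance in [1] is $s_h=hb$. Our assumptions specialize the Lipschitz and telescoping conditions made there.

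**Assumption 3.2.** The known cost $c$ is nonnegative, convex, $1$-Lipschitz and nonconstant, and depends only on $\|x\|$.

**Assumption 3.3.** Every $f\in\mathcal F$ satisfies $\|f\|\le M$, is $L$-Lipschitz in $u$, and is $L'$-Lipschitz in $x$. The map $f(\cdot,0)$ is $\rho$-Lipschitz, with $\rho<1$.

The constraint involves no distribution. Performance is measured with i.i.d. disturbances $w_h\sim N(0,\sigma^2I)$. Put $m_h=f(x_h,u_h)$ and $\bar c(m)=\mathbb E\,c(m+w)$. The function $\bar c$ is smallest at $0$, and we define
$$\mathrm{Regret}(H)=\sum_{h\le H}\big(\bar c(m_h)-\bar c(0)\big).$$
Let $\kappa(a)$ be the least eigenvalue of $\nabla^2\bar c$ over the ball of radius $a$. It is positive and continuous (Appendix A). By symmetry, $\nabla^2\bar c(0)=\kappa I$ with $\kappa=\kappa(0)$.

**Definition 3.4 (Feature plants).** Let $\phi:\mathbb R^n\to\mathbb R^d$ be known and bounded, with bounded first and second derivatives and $\mathbb E\,\phi(w)\phi(w)^\top=I$. The *feature class* consists of all plants
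$$f(x,u)=F\phi(x)+Bu,\qquad \|F\|\le L_F,\quad B\in\mathbb R^{n\times n},\quad\|B\|\le L,$$
where $L_F\operatorname{Lip}(\phi)\le\rho$ and matrix norms are operator norms. A plant is *regular* if $B$ is invertible and $G=B^{-1}F$ satisfies $\sup_x\|G\phi(x)\|<U$.

For linearly independent features and known $\sigma$, the normalization is a change of basis. On a regular plant, $u=-G\phi(x)$ gives $m_h=0$, so regret is measured against the optimal unconstrained policy.

Write $r=\operatorname{rank}F$. Let $\Pi$, $P$ and $Q$ be the orthogonal projectors onto the column space of $F$, the row space of $F$, and the column space of $G$. We write $\Pi^\perp=I-\Pi$, and likewise for $P$ and $Q$.

### 3.2 Motivating Examples

**A biased cooling rule.** Suppose a rule for $n$ zones leaves an unknown constant temperature offset, and $B$ describes how the vents affect the zones. Then $\phi\equiv1$ and $r=1$. For $c(x)=\|x\|$, Gaussian integration by parts gives $\kappa\sigma^2=\mathbb E\|w\|/n$, so $\alpha^*=\frac{n-1}{2n}\mathbb E\|w\|$.

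**A few neglected effects.** Suppose the prior ignores $d<n$ saturating effects of the state. For generic $F$ the rank is $d$, and $\alpha^*=\frac12\kappa\sigma^2d(n-d)$.

## 4 Methods

### 4.1 Auditing the Constraint

For a history and a candidate plant $g\in\mathcal F$, define
$$e_0^g=0,\qquad e_t^g=g(x_t,u_t)-g(x_t-e_{t-1}^g,0).\tag{1}$$
If $g$ were the true plant, the prior's state at round $t+1$ would be $x_{t+1}-e_t^g$. The *audited excess* is
$$D_h=\sup_{g\in\mathcal F}D_h(g),\qquad D_h(g)=\sum_{t\le h}\big[c(x_{t+1})-(1+\lambda)c(x_{t+1}-e_t^g)\big].$$
Let $R=LU/(1-\rho)^2$.

**Proposition 4.1.** *A policy is $(\lambda,s)$-anytime competitive if and only if $D_h\le s_h$ on every history it can generate. This holds if it chooses $u_h\ne0$ only when $D_{h-1}+R\le s_h$.*

> **Algorithm 1: Anytime-Competitive Auditing (`ACA`).** Set $\tau=1$ and repeat:
> 1. At round $\tau$, start an *attempt* with a fresh copy of the ML policy.
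> 2. At rounds $h=\tau,\tau+1,\dots$, play its deviation as long as $D_{h-1}+R\le s_h$.
> 3. If the test fails at round $h$, reset $\tau$ to the least integer above $h$ with $s_\tau\ge s_h^2$ (or to $\infty$ if none exists). Play the prior in rounds $h,\dots,\tau-1$.

By Proposition 4.1, `ACA` is anytime competitive for every ML policy. The next result reduces its performance to that of the ML policy running alone.

**Proposition 4.2.** *Let $s_h\to\infty$ and $\gamma\in(0,1)$. Suppose the ML policy, run alone from any initial state, has $\limsup_hD_h/s_h<\gamma$ almost surely. Then almost surely some attempt of `ACA` runs forever.*

### 4.2 A Learner That Passes the Audit

For feature plants, we use least squares with two modifications. The probing energy is $o(\log h)$, so it takes a vanishing share of the allowance. Small singular values are removed, so the learner does not act on estimation noise in directions that need no correction. Write $\phi_t=\phi(x_t)$, and let $^+$ denote the pseudoinverse.

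> **Algorithm 2: Rank-adaptive regulator.** At round $t$:
> 1. Draw $\zeta_t$ uniformly from $\{\pm\nu_t\}^n$, where $\nu_t=U(nt)^{-1/2}(\log(t+2))^{-1/4}$.
> 2. Set $\hat B_t=\sum_{i<t}x_{i+1}\zeta_i^\top\big/\sum_{i<t}\nu_i^2$, with $\hat B_1=0$.
> 3. Set $\Phi_t=I+\sum_{i<t}\phi_i\phi_i^\top$ and $\tilde G_t=\sum_{i<t}(\hat B_i^+x_{i+1}-u_i)\phi_i^\top\Phi_t^{-1}$.
> 4. Obtain $G_t$ from $\tilde G_t$ by setting singular values at most $t^{-1/4}$ to zero.
> 5. Play $\zeta_t$ plus the projection of $-G_t\phi_t$ onto the ball of radius $U-\|\zeta_t\|$.

The algorithm is not given $F$, $B$ or $r$.

## 5 Performance Analysis

### 5.1 General Plants

**Theorem 5.1.** *Let Assumptions 3.2 and 3.3 hold, and let $s_h=hb$ with $b>0$. Suppose the ML policy, run alone from any initial state, almost surely has $\limsup_hJ_h/h\le\bar J$ for a constant $\bar J<(1+\lambda)\bar c(0)+b$. Then almost surely some attempt of `ACA` runs forever.*

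The ML policy may optimize any reward, and `ACA` inherits its long-run average. The action discrepancy from the prior, which drives the bound in [1], plays no role. The reason is that a fixed plant cannot anticipate fresh noise, so no candidate can credit the prior with a long-run average cost below $\bar c(0)$.

### 5.2 The Sharp Threshold

In this subsection $\mathcal F$ is the feature class and $\alpha^*=\frac12\kappa\sigma^2r(n-r)$.

**Theorem 5.2.** *Let the true plant be regular, let $\lambda\ge0$, and suppose $\liminf_hs_h/\log h>\alpha^*$. Then `ACA` with Algorithm 2 is $(\lambda,s)$-anytime competitive, and almost surely*
$$\lim_{H\to\infty}\frac{\mathrm{Regret}(H)}{\log H}=\frac{\kappa\sigma^2}{2}\,d^*,\qquad d^*=nr+(d-r)\|BQB^{-1}\|_{\rm F}^2.$$
*The limit is the same as for Algorithm 2 with no constraint. If $F$ has full rank, then $d^*=nd$.*

In particular, the allowance $hb$ permits logarithmic regret for every $b>0$, even with $\lambda=0$.

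**Theorem 5.3.** *Fix $F$ of rank $r<n$ and any $(0,s)$-anytime competitive policy, which may be tailored to $F$. For Lebesgue-almost every $B$ with $\|B\|\le L$, the following hold almost surely on the plant $(F,B)$.*

*(a) If $\liminf_hs_h/\log h<\alpha^*$, then $\limsup_H\mathrm{Regret}(H)/H>0$.*

*(b) If $\limsup_hs_h/\log h<\frac12\kappa(M)\sigma^2(n-r)$, then $|J_H-J_H^\dagger|=o(H)$.*

Part (a) matches Theorem 5.2. Part (b) shows that a smaller allowance, such as any $o(\log h)$ allowance, permits no long-run improvement over the prior. For Huber costs, $\kappa(M)/\kappa\to1$ as the quadratic region grows, so the two thresholds nearly coincide when $r=1$.

The obstruction comes from one candidate, the plant $(0,\Pi^\perp B)$. Under this candidate, the useful part of each action had no effect, while the misdirected part had its true effect. The learner is charged for its aiming errors and receives no credit for its savings. This resembles regret against linear transformations of one's own actions [18].

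To aim well, the learner must locate the $r$-dimensional subspace of useful actions, which has $r(n-r)$ parameters. The threshold therefore vanishes when the prior is optimal ($r=0$) and also when it errs in every direction ($r=n$). It is largest when the prior errs in half of the directions.

The assumption of a fixed plant is needed for Theorem 5.2.

**Proposition 5.4.** *Suppose the constraint must also hold when a different feature plant acts in each round, as in [1]. If $F\ne0$ and $s_h=hb$, with $\lambda$ and $b$ small enough, then every feasible policy has expected regret $\Omega(H)$ on the fixed plant $(F,B)$.*

## 6 Concluding Remarks

For regular feature plants, anytime competitiveness under arbitrary disturbances is compatible with logarithmic regret. The necessary and sufficient allowance is $\frac12\kappa\sigma^2r(n-r)\log h$ to first order.

**Future directions.** Our constraint guarantee holds at every round, but the regret results are asymptotic, and the pauses in `ACA` can be long. The audit is a nonconvex maximization, and we make no claim of computational efficiency. The sharp constant uses Gaussian noise, full actuation and a cost on states alone. Removing these restrictions is open. So is the critical case $s_h/\log h\to\alpha^*$, which includes bounded allowances when $r=n$.

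## Appendix A. Preliminaries

Let $\mathcal H_t$ contain the history through $x_t$ and $u_t$, including the agent's randomization so far. Asymptotic statements hold almost surely, and their constants may depend on the path. Put $\ell_t=\sqrt{\log\log(t+16)}$.

We use the upper half of the law of the iterated logarithm (see [19]). If martingale differences $X_t$ are conditionally sub-Gaussian, with predictable variance proxies summing to $V_h$ by round $h$, then
$$\sum_{t\le h}X_t=O\Big(\sqrt{(1+V_h)\log\log(16+V_h)}\Big).\tag{2}$$
We also use that $h^{-1}\sum_{t\le h}a_t\to a$ implies $(\log h)^{-1}\sum_{t\le h}a_t/t\to a$, by summation by parts.

The function $\bar c$ is smooth, radial and convex, with bounded derivatives of orders one to three. Its Hessian is positive definite. Indeed, for a unit vector $v$, $\partial_v^2\bar c$ is the Gaussian convolution of the nonnegative measure $\partial_v^2c$. If this measure were zero, $c$ would be affine along $v$. Being nonnegative and radial, $c$ would then be constant.

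The matrix $\Sigma(m)=\mathbb E\,\phi(m+w)\phi(m+w)^\top$ is continuous in $m$. It is positive definite because $\Sigma(0)=I$ and shifted Gaussians have the same null sets. Hence $\Sigma(m)\succeq c_0I$ on $\|m\|\le M$, for some $c_0>0$.

## Appendix B. Proofs in Section 4

### B.1 Proof of Proposition 4.1

Any history arises under $g$ from the disturbances $w_t=x_{t+1}-g(x_t,u_t)$. For these disturbances, induction in (1) gives $x_{t+1}^\dagger=x_{t+1}-e_t^g$. This proves the equivalence.

By (1), $\|e_t^g\|\le L\|u_t\|+\rho\|e_{t-1}^g\|$, so $\|e_t^g\|\le\bar e:=LU/(1-\rho)$. The $t$-th term of $D_h(g)$ is at most $\|e_t^g\|$. If $t\le h$ is the last round with $u_t\ne0$, then
$$D_h\le D_{t-1}+\bar e\sum_{k\ge0}\rho^k=D_{t-1}+R\le s_t\le s_h.\tag{3}$$
If there is no such round, then $D_h\le0$. ∎

### B.2 Proof of Proposition 4.2

Consider an attempt other than the first, starting at round $\tau$. By (3) and the choice of $\tau$, we have $D_{\tau-1}\le\sqrt{s_\tau}$. Let $\tilde D_j$ be the audited excess of the ML policy run alone for $j$ rounds from $x_\tau$. With $s_0=0$, the variable $Z=\sup_{j\ge0}(\tilde D_j-\gamma s_j)$ is almost surely finite.

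During the attempt, the actual offsets and those defining $\tilde D$ obey the same recursion (1). After $j$ rounds they differ by at most $\rho^j\bar e$. Hence
$$D_{\tau+j-1}\le\sqrt{s_\tau}+Z+\gamma s_{\tau+j}+(1+\lambda)R.$$
The test therefore never fails if $Z\le(1-\gamma)s_\tau-\sqrt{s_\tau}-(2+\lambda)R$. The right side tends to infinity with $\tau$.

The time $\tau$ is determined before $w_{\tau-1}$ is drawn. Given the past, $x_\tau$ is thus $N(m,\sigma^2I)$ with $\|m\|\le M$. By Cauchy–Schwarz,
$$\mathbb P(Z>z\mid\text{past})\le e^{M^2/(2\sigma^2)}\,\mathbb P_0(Z>z)^{1/2},$$
where $\mathbb P_0$ starts the ML policy from $N(0,\sigma^2I)$. Every sufficiently late attempt therefore fails with conditional probability at most $1/2$, so only finitely many fail. ∎

## Appendix C. Proofs in Section 5

### C.1 Proof of Theorem 5.1

Run the ML policy alone. For fixed $g$, the offset $e_t^g$ is $\mathcal H_t$-measurable. So $c(x_{t+1}-e_t^g)$ has conditional mean $\bar c(m_t-e_t^g)\ge\bar c(0)$ and bounded conditional variance. The martingale strong law gives
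$$\liminf_h\frac1h\sum_{t\le h}c(x_{t+1}-e_t^g)\ge\bar c(0).\tag{4}$$

Fix $K,\eta>0$. By Arzelà–Ascoli, $\mathcal F$ has a finite $\eta$-net for the uniform norm on $\{\|x\|\le K+\bar e,\ \|u\|\le U\}$. If $g'$ is the net point for $g$, then
$$\|e_t^g-e_t^{g'}\|\le\rho\|e_{t-1}^g-e_{t-1}^{g'}\|+2\eta+4M\,\mathbf 1\{\|x_t\|>K\}.$$
The indicator has upper frequency at most $\mathbb P(\|w\|>K-M)$. Letting $K\to\infty$ and $\eta\to0$ shows that (4) holds with $\inf_g$ inside the limit.

Thus $\limsup_hD_h/h\le\bar J-(1+\lambda)\bar c(0)<b$, and Proposition 4.2 applies. ∎

### C.2 Proof of Theorem 5.2

In the next three lemmas, Algorithm 2 runs alone from an arbitrary initial state. Define
$$E_t=\frac1t\sum_{i<t}w_i\phi_i^\top,\qquad\mathcal L(E)=EP+BQB^{-1}EP^\perp.$$
By (2), $\|E_t\|=O(\ell_t/\sqrt t)$. Since $\Pi^\perp BQ=0$,
$$\Pi^\perp\mathcal L(E)=\Pi^\perp EP,\qquad\Pi\mathcal L(E)=\Pi EP+BQB^{-1}EP^\perp.\tag{5}$$

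**Lemma C.1.** *We have $\Phi_t/t\to I$ and $m_t=-\mathcal L(E_t)\phi(w_{t-1})+o(t^{-1/2})$.*

*Proof.* The entries of $x_{i+1}\zeta_i^\top-\nu_i^2B$ are martingale differences with variance proxy $O(\nu_i^2)$, when we condition before $\zeta_i$ is drawn. Since $\sum_{i<t}\nu_i^2\asymp\sqrt{\log t}$, (2) gives
$$\hat B_t^+-B^{-1}=O\big((\log t)^{-1/5}\big).\tag{6}$$
The bound $\Sigma(m)\succeq c_0I$ and (2) give $\|\Phi_t^{-1}\|=O(1/t)$. Let $\Delta_t=\tilde G_t-G$. From $B^{-1}m_i=G\phi_i+u_i$ we obtain
$$\Delta_t\Phi_t=-G+\sum_{i<t}\hat B_i^+w_i\phi_i^\top+\sum_{i<t}(\hat B_i^+-B^{-1})m_i\phi_i^\top.\tag{7}$$
The first sum is $O(\ell_t\sqrt t)$ and the second is $o(t)$, so $\Delta_t\to0$.

By Weyl's inequality, for large $t$ the top $r$ singular values of $\tilde G_t$ survive and the others are at most $\|\Delta_t\|$. Thus $\|G_t-G\|\le2\|\Delta_t\|$. By regularity, the projection in step 5 is eventually inactive, and then
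$$m_t=B(G-G_t)\phi_t+B\zeta_t.\tag{8}$$

Let $K_t=\max_{i\le t}\sqrt i\,\|m_i\|/\ell_i$. The last sum in (7) is $K_t\cdot o(\ell_t\sqrt t)$, so (8) gives $\sqrt t\,\|m_t\|/\ell_t\le O(1)+o(1)K_t$. Hence $K_t$ is bounded, that is, $\|m_t\|=O(\ell_t/\sqrt t)$.

It follows that $\phi_t=\phi(w_{t-1})+O(\ell_t/\sqrt t)$ and $\Phi_t/t=I+O(\ell_t/\sqrt t)$. By (6), the last sum in (7) is $o(\sqrt t)$. By (2) and (6), so is $\sum_{i<t}(\hat B_i^+-B^{-1})w_i\phi_i^\top$. Therefore
$$\Delta_t=B^{-1}E_t+o(t^{-1/2}).$$

In particular, $G_t$ eventually has rank exactly $r$. Its column and row projectors $Q_t,P_t$ are within $O(\|\Delta_t\|)$ of $Q,P$, by the singular subspace perturbation bound [20]. Hence
$$\tilde G_t-G_t=Q_t^\perp(G+\Delta_t)P_t^\perp=Q^\perp\Delta_tP^\perp+O(\|\Delta_t\|^2).$$
This gives $B(G_t-G)=\mathcal L(E_t)+o(t^{-1/2})$. Substitute into (8) and use $\zeta_t=o(t^{-1/2})$. ∎

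The next lemma is a version of the classical quadratic strong law for martingales.

**Lemma C.2.** *Fix $k\ge1$. Let $q_t$ be a quadratic form on $\mathbb R^{n\times d}$ whose coefficients are fixed bounded functions of $(w_{t-k},\dots,w_{t-1})$. Let $\Omega$ be an independent matrix of i.i.d. standard normals. Then*
$$\frac1{\log h}\sum_{k<t\le h}q_t(E_t)\to\sigma^2\,\mathbb E\,q_{k+1}(\Omega).$$

*Proof.* Put $X_t=\operatorname{vec}(w_t\phi_t^\top)$ and $S_t=\sum_{i<t}X_i=t\operatorname{vec}E_t$. Sum the identity
$$\frac{S_{t+1}S_{t+1}^\top}{t+1}-\frac{S_tS_t^\top}{t}=-\frac{S_tS_t^\top}{t(t+1)}+\frac{X_tX_t^\top}{t+1}+\frac{X_tS_t^\top+S_tX_t^\top}{t+1}$$
over $t\le h$. The left side sums to $O(\ell_h^2)$. The last term sums to $o(\log h)$ by (2), with $V_h=O(\ell_h^2\log h)$. The averages of $X_tX_t^\top$ tend to $\sigma^2I$, because $\phi_t-\phi(w_{t-1})\to0$. This proves the lemma for constant coefficients.

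In general, $E_t-E_{t-k}=O(\sqrt{\log t}/t)$, so replacing $E_t$ by $E_{t-k}$ changes the sum by $O(1)$. Let $\bar q$ be the form whose coefficients are the means of those of $q_t$. Along each residue class modulo $k$, the terms $(q_t-\bar q)(E_{t-k})$ are martingale differences with predictable bounds $O(\ell_t^2/t)$. By (2), their sum is $O(1)$. ∎

Errors of size $o(t^{-1/2})$ have squares summing to $o(\log h)$. So the two lemmas and (5) give
$$\frac1{\log h}\sum_{t\le h}\|m_t\|^2\to\sigma^2d^*,\qquad\frac1{\log h}\sum_{t\le h}\|\Pi^\perp m_t\|^2\to\sigma^2r(n-r).\tag{9}$$
We now show that the audit charges only the second sum.

**Lemma C.3.** *We have $\limsup_hD_h/\log h\le\alpha^*$.*

*Proof.* Since $c\ge0$, it suffices to take $\lambda=0$. For a candidate $g=(F',B')$, put $\beta=\beta(g)=\|B'Q\|$. We have
$$e_t^g=B'u_t+F'\big(\phi(x_t)-\phi(x_t-e_{t-1}^g)\big),\qquad u_t=-G\phi_t+B^{-1}m_t.\tag{10}$$
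Let $z_t=\sum_{0\le k<t}\big(\frac{1+\rho}2\big)^k\|m_{t-k}\|$. Then $z_t=O(\ell_t/\sqrt t)$ and $\sum_{t\le h}z_t^2=O(\log h)$. Unrolling (10), for $g$ and a second candidate $g''=(F'',B'')$, gives
$$\begin{aligned}\|e_t^g\|&\le C(\beta+z_t),\\ \|e_t^g-e_t^{g''}\|&\le C\big[\|(B'-B'')Q\|+z_t\|(B'-B'')Q^\perp\|+(\beta+z_t)\|F'-F''\|\big].\end{aligned}\tag{11}$$
Write $D_h(g)=A_h(g)+\Xi_h(g)$, where $A_h(g)=\sum_{t\le h}[\bar c(m_t)-\bar c(m_t-e_t^g)]$ and $\Xi_h(g)$ is a martingale.

*Step 1: fluctuations.* We claim that, uniformly in $g$,
$$|\Xi_h(g)|=O\big(\ell_h\beta\sqrt h+\ell_h^2\sqrt{\log h}\big).\tag{12}$$
Fix an integer $K$, and stop the martingales just before the first round with $\|m_t\|>K\ell_t/\sqrt t$. This is allowed because $m_t$ is $\mathcal H_t$-measurable. Almost every path is never stopped for some $K$, so it suffices to treat the stopped martingales.

Let $T=2^j$ and $\delta=2^{-i}L$, with $0\le i\le j$. In the coordinates $(F',B'Q/\delta,B'Q^\perp)$, the set $\{\beta\le\delta\}$ lies in a ball of fixed radius and fixed dimension $p$. Put $\Theta=\delta\sqrt T+\ell_T\sqrt{\log T}$. The increments of $\Xi(g)-\Xi(g'')$ are bounded by $2\|e_t^g-e_t^{g''}\|$. By (11) and the maximal Azuma inequality,
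$$\mathbb P\Big(\max_{h\le T}|\Xi_h(g)-\Xi_h(g'')|>Cy\,\Theta\operatorname{dist}(g,g'')\Big)\le2e^{-y^2}.$$

Chain from $g=0$, where $\Xi=0$, through $2^{-k}$-nets of size at most $(C2^k)^p$. At level $k$, take $y^2=C'(k+1)+3\log j$. With probability at least $1-j^{-3}$, this bounds $|\Xi_h(g)|$ by $O(\Theta\sqrt{\log j})$ for all $h\le T$ and all $g$ with $\beta\le\delta$. A union bound over $i$ and Borel–Cantelli prove (12).

*Step 2: large $\beta$.* The Hessian of $\bar c$ is bounded above and below on bounded sets. With (9), this gives $A_h(g)\le C\log h-c_1\sum_{t\le h}\|e_t^g\|^2$ for some $c_1>0$. By (10), $\|B'u_t\|\le\|e_t^g\|+\|e_{t-1}^g\|$. Since $\Phi_h/h\to I$, for large $h$ we also have
$$\sum_{t\le h}\|B'u_t\|^2\ge\tfrac12\sum_{t\le h}\|B'G\phi_t\|^2-C\log h\ge c_2\beta^2h-C\log h.$$
So $A_h(g)\le C\log h-c_3\beta^2h$, with $c_2,c_3>0$. By (12), there is a $C_1$ such that, for large $h$, $D_h(g)\le0$ whenever $\beta^2h\ge C_1\log h$.

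*Step 3: small $\beta$.* Suppose $\beta^2h<C_1\log h$. Uniformly over these candidates, $\Xi_h(g)=o(\log h)$ and $\sum_{t\le h}(\|m_t\|^3+\|e_t^g\|^3)=O(1)$. Taylor's theorem gives
$$\begin{aligned}A_h(g)&=\frac\kappa2\sum_{t\le h}\big(2\langle m_t,e_t^g\rangle-\|e_t^g\|^2\big)+O(1)\\&\le\frac\kappa2\sum_{t\le h}\|\Pi^\perp m_t\|^2+\kappa\sum_{t\le h}\langle\Pi m_t,e_t^g\rangle+O(1).\end{aligned}$$
By (9), the first term is $(\alpha^*+o(1))\log h$. By (11), replacing $g$ with $(F',B'Q^\perp)$ changes the second term by $O(\beta\ell_h\sqrt h)=o(\log h)$. It remains to prove
$$\sup_{g:\,\beta(g)=0}\ \frac1{\log h}\Big|\sum_{t\le h}\langle\Pi m_t,e_t^g\rangle\Big|\to0.\tag{13}$$

*Step 4: the cross term.* By (11) and $\sum_{t\le h}z_t^2=O(\log h)$, the functions of $g$ in (13) are equi-Lipschitz on a compact set. It therefore suffices to prove convergence for each $g$ in a countable dense subset.

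Fix such a $g$. Since $B'Q=0$, we have $B'u_t=B'B^{-1}\Pi^\perp m_t$. Linearizing (10) at $w_{t-1}$ gives
$$e_t^g=B'B^{-1}\Pi^\perp m_t+F'\nabla\phi(w_{t-1})\,e_{t-1}^g+O(\ell_t^2/t).$$
Unrolling $k$ steps yields
$$e_t^g=\sum_{0\le i<k}W_{t,i}\Pi^\perp m_{t-i}+O(\rho^kz_{t-k})+O_k(\ell_t^2/t),$$
where $W_{t,i}$ is a fixed bounded function of $w_{t-i},\dots,w_{t-1}$. The remainders contribute $O(\rho^k)+o(1)$ to (13). By Lemma C.1, the $i$-th term contributes $(\log h)^{-1}\sum_tq_t(E_t)+o(1)$, with
$$q_t(E)=\big\langle\Pi\mathcal L(E)\phi(w_{t-1}),\ W_{t,i}\Pi^\perp EP\,\phi(w_{t-i-1})\big\rangle.$$

The block $\Pi^\perp\Omega P$ is centered and independent of $(\Pi\Omega P,\Omega P^\perp)$. By (5), $\mathbb E\,q_t(\Omega)=0$, so this contribution vanishes by Lemma C.2. Letting $k\to\infty$ proves (13). ∎

**Proof of Theorem 5.2.** Competitiveness follows from Proposition 4.1. By Lemma C.3 and Proposition 4.2, some attempt runs forever. There are countably many attempts, so almost surely (9) holds for that one. The earlier rounds contribute finite regret. Finally, $\bar c(m)-\bar c(0)=\frac\kappa2\|m\|^2+O(\|m\|^3)$, so (9) gives the stated limit, with or without `ACA`. ∎

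### C.3 Proof of Theorem 5.3

Let $v_t=\Pi^\perp Bu_t=\Pi^\perp m_t$.

**Lemma C.4.** *On any feature plant, every $(0,s)$-anytime competitive policy almost surely satisfies*
$$\frac12\sum_{t\le h}\kappa(\|m_t\|)\,\|v_t\|^2\le(1+o(1))s_h+O(1).$$

*Proof.* The candidate $g=(0,\Pi^\perp B)$ belongs to the class and has $e_t^g=v_t$. The gradient of $\bar c$ at $\Pi m_t$ is parallel to $\Pi m_t$, and hence orthogonal to $v_t$. The segment from $\Pi m_t$ to $m_t$ lies in the ball of radius $\|m_t\|$. Therefore
$$A_h(g)=\sum_{t\le h}\big[\bar c(m_t)-\bar c(\Pi m_t)\big]\ge\frac12\sum_{t\le h}\kappa(\|m_t\|)\|v_t\|^2.$$
The martingale $D_h(g)-A_h(g)$ has increments bounded by $2\|v_t\|$, and $\kappa(\|m_t\|)\ge\kappa(M)>0$. By (2), it is $o(A_h(g))+O(1)$. Now use $D_h(g)\le s_h$. ∎

**Proof of (a).** The hypothesis forces $r\ge1$. Choose $h_j\to\infty$ with $s_{h_j}/\log h_j\to\alpha<\alpha^*$.

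*Randomizing the plant.* Let $N\in\mathbb R^{(n-r)\times n}$ have orthonormal rows with $N^\top N=\Pi^\perp$. Let $\Gamma\in\mathbb R^{r\times n}$ select the first $r$ coordinates. Write
$$B=B_0+N^\top Z\Gamma,\qquad NB_0\Gamma^\top=0.$$
Fix $B_0$, and draw the $r(n-r)$ entries of $Z$ independently from the centered normal law of variance $\sigma^2$. The policy is defined on all histories, so this experiment makes sense even when $\|B\|>L$.

Put $y_t=\Gamma u_t$. The data depend on $Z$ only through the regression
$$Nx_{t+1}-NB_0u_t=Zy_t+Nw_t.$$
Given $\mathcal H_t$, the rows of $Z$ are therefore independent Gaussians with covariance $\sigma^2\Lambda_t^{-1}$, where $\Lambda_t=I+\sum_{i<t}y_iy_i^\top$.

*The event of sublinear regret.* Let $\mathcal E$ be the event that $\|B\|\le L$, $B$ is invertible, $\Gamma G$ has rank $r$, and $\mathrm{Regret}(H)=o(H)$. We show that $\mathbb P(\mathcal E)=0$.

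On $\mathcal E$, the averages of $\|m_t\|^2$ tend to zero. Since $u_t=-G\phi_t+B^{-1}m_t$, so do the averages of $\|y_t+\Gamma G\phi(w_{t-1})\|^2$. Hence $\Lambda_t/t\to\Gamma GG^\top\Gamma^\top\succ0$. Put $\omega_t=t\,y_t^\top\Lambda_t^{-1}y_t$. Because $(\Gamma G)^\top(\Gamma GG^\top\Gamma^\top)^{-1}\Gamma G=P$,
$$\frac1h\sum_{2\le t\le h}\big|\omega_t-\|P\phi(w_{t-1})\|^2\big|\to0\quad\text{on }\mathcal E.\tag{14}$$

On the observable event $\{\Lambda_t^{-1}\to0\}$, the posterior variance vanishes, so $Z=\mathbb E[Z\mid\mathcal H_\infty]$. This event contains $\mathcal E$, and $\mathcal E$ is determined by $Z$ and the history. Thus $\mathcal E\in\mathcal H_\infty$ up to a null set. Lévy's zero–one law gives
$$\mathbb E\,\big|\mathbf 1_{\mathcal E}-\mathbb P(\mathcal E\mid\mathcal H_t)\big|\to0.\tag{15}$$

*Aiming errors are large.* Fix $K>0$, and define
$$Y_t=\min\{t\|v_t\|^2,K\},\qquad\bar Y_h=\frac1{\log h}\sum_{t\le h}\frac{Y_t}t,\qquad\psi_K(\omega)=\mathbb E\min\{\sigma^2\omega\chi^2_{n-r},K\}.$$
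Given $\mathcal H_t$, the vector $\sqrt t\,Nv_t$ is Gaussian with covariance $\sigma^2\omega_tI$. A noncentral chi-square variable stochastically dominates the central one, so $\mathbb E[Y_t\mid\mathcal H_t]\ge\psi_K(\omega_t)$.

By (15), $\mathbb E\big[\mathbf 1_{\mathcal E}(Y_t-\mathbb E[Y_t\mid\mathcal H_t])\big]\to0$. The function $\psi_K$ is bounded and Lipschitz, so (14) and bounded convergence give
$$\liminf_h\mathbb E[\mathbf 1_{\mathcal E}\bar Y_h]\ge\mathbb P(\mathcal E)\,\mathbb E\,\psi_K\big(\|P\phi(w)\|^2\big).\tag{16}$$

*The constraint makes them small.* Fix $\epsilon>0$. On $\mathcal E$, the rounds with $\|m_t\|>\epsilon$ have density zero, so they contribute $o(1)$ to $\bar Y_h$. Applying Lemma C.4 to the other rounds gives $\limsup_j\bar Y_{h_j}\le2\alpha/\kappa(\epsilon)$. The variables $\bar Y_h$ are uniformly bounded for $h\ge2$. Letting $\epsilon\to0$ and using the reverse Fatou lemma gives
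$$\limsup_j\mathbb E[\mathbf 1_{\mathcal E}\bar Y_{h_j}]\le\mathbb P(\mathcal E)\,2\alpha/\kappa.\tag{17}$$

As $K\to\infty$, the last expectation in (16) increases to $\sigma^2(n-r)r>2\alpha/\kappa$. So (16) and (17) force $\mathbb P(\mathcal E)=0$.

This holds for every $B_0$, and $Z$ has a positive density. The invertibility and rank conditions in $\mathcal E$ exclude only a proper algebraic subset of matrices $B$. Fubini's theorem proves (a). ∎

**Proof of (b).** Use the same construction with $\Gamma=I_n$, so that $Z=NB$ and $\Lambda_t=I+\sum_{i<t}u_iu_i^\top$. Let $p_h(z)$ be the likelihood of the history through $x_{h+1}$ when $Z=z$, and let $\bar p_h$ be its prior average. By (2),
$$\log\frac{p_h(Z)}{p_h(0)}=\frac1{2\sigma^2}\sum_{t\le h}\big(\|v_t\|^2+2\langle v_t,w_t\rangle\big)=\frac{1+o(1)}{2\sigma^2}\sum_{t\le h}\|v_t\|^2+O(1).$$

Under the mixture, $p_h(0)/\bar p_h$ is a nonnegative martingale, so it is almost surely bounded. The ratio $p_h(Z)/\bar p_h$ is the posterior density at $Z$ divided by the prior density. Hence
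$$\log\frac{p_h(Z)}{\bar p_h}\ge\frac{n-r}2\log\det\Lambda_{h+1}-\frac12X_h,$$
where each $X_h$ has the $\chi^2_{n(n-r)}$ law. By Borel–Cantelli, $X_h=O(\log\log h)$ along $h=2^j$.

Combine these facts with Lemma C.4. On $\{\|B\|\le L\}$ and along $h=2^j$, we obtain
$$\tfrac12\kappa(M)\sigma^2(n-r)\log\det\Lambda_{h+1}\le(1+o(1))s_h+O(\log\log h).$$
Since $\det\Lambda_{h+1}\ge1+\sum_{t\le h}\|u_t\|^2$, the hypothesis gives $\sum_{t\le h}\|u_t\|^2=O(h^\gamma)$ for some $\gamma<1$. By monotonicity, this bound holds for all $h$. Finally, (1) applied to the true plant gives
$$|J_H-J_H^\dagger|\le\frac L{1-\rho}\sum_{t\le H}\|u_t\|,\tag{18}$$
which is $o(H)$ by Cauchy–Schwarz. Fubini's theorem completes the proof. ∎

### C.4 Proof of Proposition 5.4

Given a history, explain round $t$ by a plant $(0,B_t')$ with $\|B'_t\|\le L$. Choose it so that $B_t'u_t$ points along $x_{t+1}$ and has length $\min\{L\|u_t\|,\|x_{t+1}\|\}$. Under this explanation, the prior's state is $x_{t+1}-B_t'u_t$, which costs no more than $x_{t+1}$.

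The radial slope of $c$ is bounded away from zero outside some ball. So there are constants $c_1,R_1>0$ such that the cost difference is at least $c_1\|u_t\|$ whenever $\|x_{t+1}\|\ge R_1$. Under the true plant, this event has conditional probability bounded away from zero.

The constraint bounds the total difference by $\lambda J_H+Hb$, and $\mathbb EJ_H=O(H)$. Taking expectations gives
$$\mathbb E\sum_{t\le H}\|u_t\|\le C(\lambda+b)H.$$
The prior has expected regret $\Omega(H)$, because $F\ne0$ and $\Sigma(m)\succeq c_0I$. By (18), so does the policy when $\lambda+b$ is small enough. ∎
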